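# The Unbiased Ellipticity Estimator as an Average of Ratio Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof that the moment-based estimator of Tessore & Bridle is unbiased for the complex ellipticity used in weak gravitational lensing. A geometric series shows that the ellipticity is a Fourier coefficient of a ratio of two image moments, taken as the coordinate frame rotates. In each frame, the measured numerator and denominator are independent normal variables, so the ratio is easily estimated without bias. Averaging over the frames gives exactly the estimator in question, with no integral equation to solve and no tabulated integrals. The same argument works for any positive definite covariance matrix of the moments. We also prove that the estimator has infinite variance, and indeed no finite absolute moment of order greater than one.

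## 1 Introduction

Weak gravitational lensing surveys infer the shear from the average shape of many faint galaxies (see Kilbinger 2015 for a review). The shape is a non-linear function of the image, so pixel noise does not simply average out (Melchior & Viola 2012; Viola, Kitching & Joachimi 2014). It is therefore of interest that the noise bias can in principle be removed exactly.

A source with second-order central moments $\mu_{20},\mu_{11},\mu_{02}$ has the *Stokes parameters*

$$u=\mu_{20}-\mu_{02},\qquad v=2\mu_{11},\qquad s=\mu_{20}+\mu_{02}. \tag{1}$$

Its moment matrix is positive definite, which means that

$$s>t\equiv\sqrt{u^2+v^2}. \tag{2}$$

The shape descriptor whose mean over isotropic sources is the reduced shear (Seitz & Schneider 1997) is the *ellipticity*

$$\epsilon=\frac{u+\mathrm iv}{s+\sqrt{s^2-t^2}}. \tag{3}$$

Voinov (1985) found the unbiased estimator for the inverse of a positive normal mean. From it, Andrews & Armstrong (2017) and Tessore (2017) obtained an unbiased estimator for a ratio of normal means, which the latter applied to the simpler descriptor $(u+\mathrm iv)/s$. The ellipticity (3), with its square root, was treated by Tessore & Bridle (2018, hereafter TB18), whose main result is the following.

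*Let $X,Y,Z$ be independent normal random variables with means $u,v,s$ satisfying (2) and known positive variances $\sigma^2,\sigma^2,\sigma_Z^2$. Put $\tau^2=\sigma^2+\sigma_Z^2$ and*

$$\hat\epsilon=(X+\mathrm iY)\,h\big(\sqrt{X^2+Y^2},Z\big), \tag{4}$$

$$h(r,z)=\int_0^\infty \mathrm e^{-\tau^2k^2/2}\,\frac{I_1(rk)}{rk}\,\mathrm e^{-zk}\,\mathrm dk, \tag{5}$$

*where $I_1$ is the modified Bessel function and $I_1(x)/x$ is read as $1/2$ at $x=0$. Then the expectation of $\hat\epsilon$ exists, and*

$$\mathrm E[\hat\epsilon]=\epsilon. \tag{6}$$

TB18 work with $\sigma_Z^2=2\sigma^2$ and note the general case in a footnote. They turn (6) into an integral equation with a Bessel kernel, and solve it using a tabulated Laplace transform and Weber's second exponential integral. Wiegand & Nadarajah (2019) later developed and tested other estimators in the same framework. We know of no other derivation of (6).

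Here we show that the problem with the square root reduces to the older problem of a ratio. Section 2 recalls where the statistical model comes from, and Section 3 contains the whole proof of (6). In Section 4, we extend it to general covariance matrices and prove the infinite variance reported by TB18. We compare the two derivations in Section 5 and conclude in Section 6.

## 2 Distribution of the Moments

This section summarises the data reduction of Tessore (2017) and TB18. It motivates the hypotheses above, and is not used in the proof.

The source is convolved with the point-spread function and the pixel window. Normalised to unit flux, these are all probability densities, and their second-order central moments add under convolution. Let $\nu_{pq}$ be the sum of the moments of the two kernels, and let $D_j$ be the value of the pixel at position $(x_j,y_j)$ relative to the known centroid. If the noise has zero mean, the aperture contains the whole signal, and pixel sums are taken to equal the corresponding integrals, then

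$$\mu_{pq}=\mathrm E\Big[\sum_j D_j\,\big(x_j^p\,y_j^q-\nu_{pq}\big)\Big],\qquad p+q=2. \tag{7}$$

Combining these sums as in (1) gives three linear functions $X,Y,Z$ of the pixels with means $u,v,s$. For Gaussian pixel noise of known covariance, they are jointly normal with a known covariance matrix $\mathbf C$, which we assume to be positive definite.

For large enough $\sigma$, the matrix $\sigma^2\operatorname{diag}(1,1,2)-\mathbf C$ is itself a covariance matrix. Adding independent zero-mean normal noise with this covariance makes $X,Y,Z$ independent with variances $\sigma^2,\sigma^2,2\sigma^2$. This is the effect of the *covariance fixing* of TB18.

## 3 Derivation of the Unbiased Estimator

We assume the hypotheses stated before (4), and write $\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f(\varphi)\,\mathrm d\varphi$ for the average over an angle.

### 3.1 Ellipticity from Ratios of Moments

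Define real functions $a_\varphi$ and $b_\varphi$ by

$$a_\varphi+\mathrm ib_\varphi=s+(u+\mathrm iv)\,\mathrm e^{-\mathrm i\varphi}. \tag{8}$$

These are the moments $2\mu_{20}$ and $2\mu_{11}$ in a frame rotated by $\varphi/2$, and $a_\varphi\ge s-t>0$.

With $c=\frac12\big(s+\sqrt{s^2-t^2}\big)$, definition (3) gives $u+\mathrm iv=2c\,\epsilon$ and $s=c\,(1+|\epsilon|^2)$. In terms of $\zeta=\epsilon\,\mathrm e^{-\mathrm i\varphi}$, we thus have $a_\varphi=c\,|1+\zeta|^2$ and $\mathrm ib_\varphi=c\,(\zeta-\zeta^*)$. Since $|\zeta|<1$, their ratio is the difference of two uniformly convergent geometric series,

$$\frac{\mathrm ib_\varphi}{a_\varphi}=\frac{\zeta}{1+\zeta}-\frac{\zeta^*}{1+\zeta^*}=(\zeta-\zeta^2+\dots)-(\zeta^*-\zeta^{*2}+\dots). \tag{9}$$

The only term proportional to $\mathrm e^{-\mathrm i\varphi}$ is $\zeta$ itself, so that

$$\epsilon=\Big\langle \mathrm i\,\mathrm e^{\mathrm i\varphi}\,\frac{b_\varphi}{a_\varphi}\Big\rangle. \tag{10}$$

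It is therefore enough to estimate the ratio $b_\varphi/a_\varphi$ in each frame.

### 3.2 Estimation in a Single Frame

The measured counterparts of (8) are

$$A_\varphi=Z+X\cos\varphi+Y\sin\varphi,\qquad B_\varphi=Y\cos\varphi-X\sin\varphi. \tag{11}$$

They are jointly normal with means $a_\varphi,b_\varphi$ and variances $\tau^2,\sigma^2$. Their covariance is $\sigma^2(\sin\varphi\cos\varphi-\cos\varphi\sin\varphi)=0$, so they are independent.

For the denominator we use Voinov's estimator, which is the positive continuous function

$$V_\tau(x)=\int_0^\infty \mathrm e^{-kx-\tau^2k^2/2}\,\mathrm dk. \tag{12}$$

The normal moment-generating function is $\mathrm E[\mathrm e^{-kA_\varphi}]=\mathrm e^{-ka_\varphi+\tau^2k^2/2}$. As the integrand in (12) is positive, it follows that $\mathrm E[V_\tau(A_\varphi)]=\int_0^\infty\mathrm e^{-ka_\varphi}\,\mathrm dk=1/a_\varphi$. By independence,

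$$\mathrm E\big[B_\varphi V_\tau(A_\varphi)\big]=\frac{b_\varphi}{a_\varphi}. \tag{13}$$

### 3.3 Average over Frames

Independence also gives $\mathrm E|B_\varphi V_\tau(A_\varphi)|=\mathrm E|B_\varphi|/a_\varphi\le(t+\sigma)/(s-t)$ for all $\varphi$. By Fubini's theorem, the angular average of these estimators is integrable, and (10) and (13) combine into

$$\mathrm E\Big[\big\langle \mathrm i\,\mathrm e^{\mathrm i\varphi}B_\varphi V_\tau(A_\varphi)\big\rangle\Big]=\epsilon. \tag{14}$$

We now have an unbiased estimator, and it remains to recognise it as (4). Write $X+\mathrm iY=R\,\mathrm e^{\mathrm i\alpha}$ and substitute $\varphi=\alpha+\psi$, so that $A_\varphi=Z+R\cos\psi$ and $B_\varphi=-R\sin\psi$. Then $\mathrm i\,\mathrm e^{\mathrm i\varphi}B_\varphi=(X+\mathrm iY)(\sin^2\psi-\mathrm i\sin\psi\cos\psi)$. The second term is odd in $\psi$ and drops out, leaving

$$\big\langle \mathrm i\,\mathrm e^{\mathrm i\varphi}B_\varphi V_\tau(A_\varphi)\big\rangle=(X+\mathrm iY)\,\big\langle\sin^2\psi\;V_\tau(Z+R\cos\psi)\big\rangle. \tag{15}$$

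The Bessel function may be defined by $I_1(x)=\langle\cos\psi\,\mathrm e^{x\cos\psi}\rangle$. An integration by parts and a shift of $\psi$ by $\pi$ turn this into $I_1(x)/x=\langle\sin^2\psi\,\mathrm e^{-x\cos\psi}\rangle$. Inserting this into (5), where the integrand is non-negative, gives

$$h(r,z)=\big\langle\sin^2\psi\;V_\tau(z+r\cos\psi)\big\rangle. \tag{16}$$

Hence (15) is the estimator $\hat\epsilon$, and (14) is the claim (6). This completes the proof.

## 4 Further Properties of the Estimator

### 4.1 General Covariance Matrix

The identity (10) does not involve the noise. For a general positive definite covariance matrix $\mathbf C$, we therefore only need to replace (13) by the ratio estimator for correlated variables (Andrews & Armstrong 2017; Tessore 2017).

The quantities $\tau_\varphi^2=\operatorname{Var}[A_\varphi]>0$ and $\beta_\varphi=\operatorname{Cov}[A_\varphi,B_\varphi]/\tau_\varphi^2$ are known, and continuous in $\varphi$. The variable $B_\varphi-\beta_\varphi A_\varphi$ is uncorrelated with $A_\varphi$, and hence independent of it. Consequently,

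$$Q_\varphi=\beta_\varphi+(B_\varphi-\beta_\varphi A_\varphi)\,V_{\tau_\varphi}(A_\varphi) \tag{17}$$

has mean $\beta_\varphi+(b_\varphi-\beta_\varphi a_\varphi)/a_\varphi=b_\varphi/a_\varphi$. Moreover, $\mathrm E|Q_\varphi|\le|\beta_\varphi|+\mathrm E|B_\varphi-\beta_\varphi A_\varphi|/(s-t)$ is bounded in $\varphi$. As in Section 3.3, it follows that

$$\hat\epsilon=\big\langle \mathrm i\,\mathrm e^{\mathrm i\varphi}Q_\varphi\big\rangle \tag{18}$$

is unbiased. This estimator requires no covariance fixing, and it reduces to (4) when $\mathbf C=\operatorname{diag}(\sigma^2,\sigma^2,\sigma_Z^2)$.

It is also unique. The normal family with a fixed positive definite covariance matrix is complete: a function whose expectation exists and vanishes for all means in a non-empty open set is zero almost everywhere (Lehmann & Casella 1998, Section 1.6). The region (2) is open, so any function of $X,Y,Z$ that is unbiased throughout this region equals (18) almost everywhere.

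### 4.2 Performance of the Estimator

TB18 attribute the infinite variance of their estimator to the growth of $h$. We can prove more without examining $h$: for every source and every positive definite $\mathbf C$,

$$\mathrm E\big[|\hat\epsilon|^\gamma\big]=\infty\qquad\text{for all }\gamma>1. \tag{19}$$

The analogue for a single ratio is due to Andrews & Armstrong (2017). Our argument adapts the known principle that a singularity of the parameter obstructs unbiased estimation (Hirano & Porter 2015; see also Bhagwat & Marchand 2025).

Write $\boldsymbol W=(X,Y,Z)$ and $\boldsymbol m=(u,v,s)$, and suppose that the moment (19) is finite for some $\gamma>1$ at some mean $\boldsymbol m_0$. For any $\boldsymbol m$ satisfying (2), put $\boldsymbol d=\boldsymbol m-\boldsymbol m_0$. Unbiasedness and the ratio of the two normal densities give

$$\epsilon(\boldsymbol m)=\mathrm E_{\boldsymbol m_0}\Big[\hat\epsilon\,\exp\Big(\boldsymbol d^{\mathrm T}\mathbf C^{-1}(\boldsymbol W-\boldsymbol m_0)-\tfrac12\boldsymbol d^{\mathrm T}\mathbf C^{-1}\boldsymbol d\Big)\Big]. \tag{20}$$

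For $|\boldsymbol m|\le1$, the exponential is at most $\mathrm e^{\kappa|\boldsymbol W-\boldsymbol m_0|}$ with $\kappa=(1+|\boldsymbol m_0|)\,\|\mathbf C^{-1}\|$. This bound has finite moments of all orders, so its product with $|\hat\epsilon|$ is integrable by Hölder's inequality. By dominated convergence, $\epsilon(\boldsymbol m)$ then has a limit as $\boldsymbol m\to0$ within the region (2). But $\epsilon(0,0,\lambda)=0$ and $\epsilon(4\lambda,0,5\lambda)=1/2$ for all $\lambda>0$. This contradiction proves (19).

The argument applies equally to the component $\operatorname{Re}(\mathrm e^{-\mathrm i\vartheta}\hat\epsilon)$ in any fixed direction $\vartheta$, using $(4\lambda\cos\vartheta,4\lambda\sin\vartheta,5\lambda)$ as the second ray. A distribution in the domain of attraction of the normal law has finite absolute moments of all orders below two (Feller 1971, Section XVII.5). Hence no centring and scaling can give any component of the sample mean of independent, identically distributed estimates a non-degenerate normal limit. This confirms the failure of the Central Limit Theorem described by TB18.

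## 5 Discussion

The unbiasedness (14) rests on three elementary facts,

1. the sum of a geometric series,
2. the independence of uncorrelated jointly normal variables, and
3. the moment-generating function of a normal variable.

TB18 begin by integrating over the angle of $(X,Y)$, which puts a Bessel function into the likelihood. A second Bessel function enters when they write the ellipticity as the Laplace transform of $I_1(tk)/k$. Weber's integral is then needed for the product of the two.

We hold the angle of the frame fixed until the expectation has been taken, so that only one-dimensional normal expectations occur. The series (9) takes the place of the Laplace transform, and the vanishing covariance of the pair (11) takes the place of Weber's integral. The function $I_1$ appears only at the very end, because the statement (5) is written in terms of it. Since the noise is never expressed in polar coordinates, it need not be rotationally symmetric, which is why Section 4.1 follows so quickly.

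Several of the ingredients are known. The expansion (9) is the classical Fourier series of the conjugate Poisson kernel, and a similar angular average underlies the result of Seitz & Schneider (1997). The estimators (12), (13) and (17) are those of Voinov (1985), Andrews & Armstrong (2017) and Tessore (2017), who credits the decorrelation step to Marsaglia (1965). With $\xi=\cos\psi$, formula (16) appears in Appendix C of TB18 as a means of numerical evaluation. What we add is the use of (10) to reduce ellipticity estimation to ratio estimation, and the observation (15) that this reproduces their estimator.

## 6 Conclusion

The ellipticity is an angular average of ratios of moments, weighted by a phase, and its unbiased estimator is the same average of unbiased ratio estimators. This proves the result of TB18 in full by elementary means, and extends it to correlated moments without adding noise. Their practical warning stands: the unbiased estimator is unique, so its infinite variance cannot be avoided by choosing another unbiased function of the measured Stokes parameters.

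## References

Andrews I., Armstrong T. B., 2017, Quantitative Economics, 8, 479

Bhagwat P., Marchand É., 2025, preprint (arXiv:2507.15077)

Feller W., 1971, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd edn. Wiley

Hirano K., Porter J. R., 2015, Econometric Reviews, 34, 720

Kilbinger M., 2015, Rep. Prog. Phys., 78, 086901

Lehmann E. L., Casella G., 1998, Theory of Point Estimation, 2nd edn. Springer

Marsaglia G., 1965, J. Amer. Statist. Assoc., 60, 193

Melchior P., Viola M., 2012, MNRAS, 424, 2757

Seitz C., Schneider P., 1997, A&A, 318, 687

Tessore N., 2017, MNRAS, 471, L57

Tessore N., Bridle S., 2018, preprint (arXiv:1807.06116) (TB18)

Viola M., Kitching T. D., Joachimi B., 2014, MNRAS, 439, 1909

Voinov V. G., 1985, Sankhyā B, 47, 354

Wiegand M., Nadarajah S., 2019, MNRAS, 484, 3984

## Appendix A: Numerical Evaluation

Completing the square in (12) gives the closed form

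$$V_\tau(x)=\sqrt{\frac{\pi}{2\tau^2}}\;\mathrm e^{x^2/(2\tau^2)}\operatorname{erfc}\Big(\frac{x}{\sqrt2\,\tau}\Big). \tag{21}$$

The average (18) can thus be approximated by a finite sum over $N\ge2$ equally spaced frames,

$$\hat\epsilon_N=\frac1N\sum_{j=1}^{N}\mathrm i\,\mathrm e^{\mathrm i\varphi_j}Q_{\varphi_j},\qquad\varphi_j=\frac{2\pi j}{N}. \tag{22}$$

The expectation of (22) is the same discrete average of $\mathrm e^{\mathrm i\varphi}$ times the series (9). This retains the terms $\zeta^n$ with $n\equiv1$ and the terms $\zeta^{*n}$ with $n\equiv-1$ modulo $N$. The term $\zeta$ contributes $\epsilon$, and summing the moduli of the others yields

$$\big|\mathrm E[\hat\epsilon_N]-\epsilon\big|\le\frac{|\epsilon|^{N-1}+|\epsilon|^{N+1}}{1-|\epsilon|^N}. \tag{23}$$

The bias from this discretisation therefore decreases exponentially with $N$, and does not depend on the noise.
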